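# SPARSE FEATURES OF NEAR-MINIMAL ORDER HAVE LOCAL TRIGGERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reconstruction and sparsity do not make the features of a sparse autoencoder (SAE) local. We identify a condition that does, provided the explaining inputs may vary with the example. Over a fixed alphabet, a feature that fires with probability $\pi$ has mean interaction order at least a constant times $\log(1/\pi)$. We prove that if its order is within any constant factor of this minimum, then most activations contain a trigger of $O(\log(1/\pi))$ inputs that alone raises the firing probability to $\pi^{0.01}$. This size is optimal, whereas a fixed scope may need exponentially more inputs. For monotone events we obtain a trigger with constants independent of the input bias. This proves, in a stronger form, the isoperimetric conjecture of Kahn and Kalai (2007, Conjecture 4.1(a)). Both proofs pass to a measure that minimizes an energy minus an entropy. Minimality forces a logarithmic Sobolev inequality for that measure, which then limits its entropy.

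## 1 INTRODUCTION

The paper *Sparse Autoencoders Do Not Guarantee Local Features* (Anonymous, 2027) shows that a fixed SAE with a fixed activation distribution can have very different input scopes. Its examples obtain broad scopes by raising the interaction order of the representation. This leaves the converse question. If the interaction order is controlled, must a sparse feature be explained by a few inputs?

A fixed scope is too demanding for this purpose. A feature that detects one of many short patterns depends on many inputs overall, although each activation has a short explanation. We therefore look for a *trigger*: a small set of input values that makes firing far more likely when all other inputs are resampled.

Sparsity makes this question difficult. A rare feature cannot have bounded order, because isoperimetry forces order $\Omega(\log(1/\pi))$. Junta theorems are exponential in the order, so they give explanations of size $\pi^{-O(1)}$ at best. Kahn and Kalai (2007) conjectured that, for monotone events of order $O(\log(1/\pi))$, some $O(\log(1/\pi))$ inputs raise the probability by a factor $1+\delta$. We show that this many inputs remove all but an arbitrarily small fraction of the surprisal $\log(1/\pi)$.

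The contributions are as follows.

- For every nonnegative feature of order $s$, triggers of mean size $O_\varepsilon(s)$ leave mean residual surprisal at most $\varepsilon s$ (Theorem 1). This gives a guarantee for well-conditioned SAEs that is independent of input length, dimension, and width.
- For monotone events, one such trigger exists with constants independent of the product measure (Theorem 2). The Kahn–Kalai conjecture follows, as does a statement about all monotone events with no hypothesis on order.
- Examples show that the linear trigger size, an exponential dependence on $1/\varepsilon$, and the hypotheses are needed.

## 2 Related Work

Friedgut (1998) approximates functions of bounded total influence by juntas. Bourgain (1999) and Hatami (2012) treat biased and general product measures, and Liu and Meng (2026) obtain narrow DNF approximations. These results are designed for bounded influence. For a rare event, the relevant ratio of influence to probability grows with $\log(1/\pi)$, and we need a bound linear in that ratio.

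Ellis, Keller and Lifshitz (2018), Keller and Lifshitz (2018), and Keevash and Long (2018) describe small sets whose normalized boundary exceeds the isoperimetric minimum by an additive constant. Ellis, Keller and Lifshitz also suggest that the Kahn–Kalai conjecture holds without monotonicity on the uniform cube. Corollary 1 confirms this.

The closest result is due to Keevash, Lifshitz, Long and Minzer (2024). For a monotone event with $\sigma$ pivotal coordinates on average, they find $O(\sigma)$ coordinates giving conditional probability $e^{-O(\sigma)}$. This is a gain when $\sigma\le c\log(1/\pi)$ for a small absolute constant $c$. The conjecture allows an arbitrarily large constant, which our bound $e^{-\varepsilon\sigma}$ reaches. To our knowledge that case was open even for the uniform measure. It is distinct from the expectation threshold conjecture proved by Park and Pham (2024).

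Applying a logarithmic Sobolev inequality to martingale increments is the method of Rossignol (2006) and Falik and Samorodnitsky (2007). Extremal functions for such inequalities were studied by Rothaus (1981). Decompositions into nearly product measures, under different hypotheses, appear in Eldan (2018). The new step here is to construct a measure inside the rare event that satisfies its own logarithmic Sobolev inequality, and to run the martingale argument under that measure.

## 3 INPUT TRIGGERS FOR A FROZEN FEATURE

### 3.1 INTERACTION ORDER

Let $P=\bigotimes_{i=1}^nP_i$ be a product measure on finite alphabets, with every atom of every $P_i$ at least $\beta>0$. Put $b=2+\log(1/\beta)$. Write $x^{(i)}$ for $x$ with coordinate $i$ resampled. Logarithms are natural, and $C$ denotes absolute constants.

For a feature $z\ge0$ that is not identically zero, define its order by

$$s(z)=\frac{1}{2\,\mathbb Ez}\sum_{i=1}^n\mathbb E\,|z(x)-z(x^{(i)})|.\tag{1}$$

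For a gate $z=\mathbf 1_{\mathcal A}$ with functional ANOVA components $z_T$, this is the mean interaction order $\sum_T|T|\,\mathbb Ez_T^2/\mathbb Ez^2$. The logarithmic Sobolev inequality for $P$ gives $s(\mathbf 1_{\mathcal A})\ge\log(1/\pi)/(2b)$, where $\pi=P(\mathcal A)$.

### 3.2 THE OPTIMAL TRIGGER CURVE

Draw an activating example $X$ from $\nu=zP/\mathbb Ez$. For $J\subseteq[n]$, let $\bar z_J(X)=\mathbb E_P[z\mid x_J=X_J]$. This is the mean activation when the values $X_J$ are kept and everything else is resampled independently. It does not condition on how $J$ was selected.

**Definition 1 (Optimal trigger curve).** For $B\ge0$, let

$$\boxed{\mathcal T_z(B)=\min_{\mathbb E|J|\le B}\ \mathbb E\log\frac{z(X)}{\bar z_J(X)}.}\tag{2}$$

The minimum is over random sets $J$ jointly distributed with $X\sim\nu$.

For a gate, $\mathcal T_z(0)=\log(1/\pi)$, and $\mathcal T_z(B)$ is the surprisal of firing that remains after the trigger is supplied.

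## 4 TRIGGERS OF LINEAR SIZE

A *pinned law* is a pair $(J,\rho)$, where $\rho$ is a probability measure under which $x_J$ is constant.

**Theorem 1 (Local triggers).** *For every $z\ge0$ and $0<\varepsilon\le1$, the law $\nu$ is a finite mixture of pinned laws whose averages satisfy*

$$\mathbb E|J|\le\Lambda\,s(z),\qquad \mathbb E\,\mathrm{KL}(\rho_{J^c}\|P_{J^c})\le\varepsilon\,s(z),\qquad \Lambda=e^{Cb^3/\varepsilon^2}.\tag{3}$$

*Consequently,*

$$\boxed{\mathcal T_z\big(\Lambda\,s(z)\big)\le\varepsilon\,s(z).}\tag{4}$$

The proof chooses a mixture that minimizes energy, minus a multiple of entropy, plus a small charge per pinned coordinate. No component can be improved by splitting it. Splitting on a coordinate shows that all remaining influences are small. Splitting by an arbitrary weight gives a logarithmic Sobolev inequality. Together these facts make the entropy a small fraction of the energy. Appendices A and B give the details.

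**Corollary 1 (Most activations have a trigger of optimal size).** *Suppose $s(\mathbf 1_{\mathcal A})\le L\log(1/\pi)$, with $L\ge1$, and let $0<\eta<1$. With probability at least $1-\eta$ over $X\sim P(\cdot\mid\mathcal A)$, some set $J$ satisfies*

$$|J|\le e^{Cb^3L^2/\eta^4}\log(1/\pi),\qquad P(\mathcal A\mid x_J=X_J)\ge\pi^{\eta}.\tag{5}$$

*Proof.* Take $\varepsilon=\eta^2/(2L)$. Apply Markov's inequality to $|J|$ and to the nonnegative residual surprisal, each with failure probability $\eta/2$. ∎

Fixing one input multiplies a probability by at most $1/\beta$. Any trigger as in (5) therefore has at least $(1-\eta)\log(1/\pi)/\log(1/\beta)$ inputs.

For an SAE, the order hypothesis can be placed on the representation $h$. Let $r=\sum_T|T|\,\mathbb E\|h_T\|^2/\operatorname{Var}(h)$ be its mean interaction order, and let $K=\mathbb E\|z\|_0$.

**Corollary 2 (A guarantee in superposition).** *Suppose $h=h_0+Dz$, at most $k$ features are active at once, and nonzero activations lie in $[a_-,a_+]$ with $a_->0$. Suppose $c_-\|w\|\le\|Dw\|\le c_+\|w\|$ for all $2k$-sparse $w$, with $c_->0$. Put $\chi=(c_+a_+/c_-a_-)^2$. Draw an activation $(j,X)$ with probability $P(X)\mathbf 1[z_j(X)>0]/K$. Then there is a random trigger $J$ with*

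$$\mathbb E|J|\le\Lambda\chi r,\qquad \mathbb E\log\frac1{P(z_j>0\mid x_J=X_J)}\le\varepsilon\chi r.$$

*Proof.* At most $\|h(x)-h(x')\|^2/(c_-a_-)^2$ gates differ between $x$ and $x'$. Also $\frac12\sum_i\mathbb E\|h(x)-h(x^{(i)})\|^2=r\operatorname{Var}(h)\le r(c_+a_+)^2K$. Hence the mean of $s(\mathbf 1[z_j>0])$ is at most $\chi r$. Apply Theorem 1 to each gate. ∎

## 5 MONOTONE FEATURES AT ARBITRARY BIAS

When inputs record the presence of rare tokens, $\beta$ is tiny. Monotonicity removes all dependence on it. Let $P=\bigotimes_i\mathrm{Bernoulli}(p_i)$ with $0<p_i<1$, and let $\mathcal A\subseteq\{0,1\}^n$ be nonempty and increasing. Define

$$\sigma(\mathcal A)=\mathbb E\big[\#\{i:x^{i\to0}\notin\mathcal A\}\ \big|\ x\in\mathcal A\big].$$

When all $p_i=p$, Russo's formula gives $\sigma=p\,\pi'(p)/\pi(p)$, where $\pi(p)=P_p(\mathcal A)$.

**Theorem 2 (Triggers without dependence on the bias).** *For every $0<\varepsilon\le1$ there is a set $J$ with*

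$$\boxed{|J|\le e^{C/\varepsilon^2}\sigma(\mathcal A),\qquad P(\mathcal A\mid x_J=\mathbf 1)\ge e^{-\varepsilon\sigma(\mathcal A)}.}\tag{6}$$

The proof, in Appendix C, adds a penalty for restrictions that greatly increase the density. This penalty turns out to vanish at the minimizer, and a maximum principle then shows that the minimizer is increasing.

Kahn and Kalai conjectured the following. For each $L$ there are $L',\delta>0$ such that, if $\pi\le1/2$ and $p\pi'\le L\pi\log(1/\pi)$, then setting some $L'\log(1/\pi)$ or fewer coordinates to one gives probability at least $(1+\delta)\pi$. Theorem 2 with $\varepsilon=\eta/L$ gives more.

**Corollary 3 (The Kahn–Kalai isoperimetric conjecture).** *If $p\pi'\le L\pi\log(1/\pi)$, with $L\ge1$, then for every $0<\eta<1$ some $J$ satisfies*

$$\boxed{|J|\le Le^{CL^2/\eta^2}\log(1/\pi),\qquad P_p(\mathcal A\mid x_J=\mathbf 1)\ge\pi^\eta.}\tag{7}$$

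Taking $\eta=1/2$ proves the conjecture with $\delta=\sqrt2-1$ for every $L$. If a slight increase in $p$ is allowed, the hypothesis can be dropped.

**Corollary 4 (Robust rarity is local).** *For all $0<\eta,\delta<1$ there is $\Lambda(\eta,\delta)$ with the following property. For every nonempty increasing $\mathcal A$ and every $p$ with $(1+\delta)p<1$, some $J$ satisfies*

$$|J|\le\Lambda(\eta,\delta)\log\frac1{P_p(\mathcal A)},\qquad P_{(1+\delta)p}(\mathcal A\mid x_J=\mathbf 1)\ge P_p(\mathcal A)^\eta.$$

*Proof.* Let $U(q)=\log(1/P_q(\mathcal A))$, so that $\sigma=-qU'(q)$. If $U((1+\delta)p)\le\eta U(p)$, take $J=\varnothing$. Otherwise apply the mean value theorem to $\log U$ as a function of $\log q$. Some $q\in[p,(1+\delta)p]$ has $\sigma\le LU(q)$, where $L=\max\{1,\log(1/\eta)/\log(1+\delta)\}$. Apply Corollary 3 at $q$ and use monotonicity in $q$. ∎

## 6 LIMITS OF THE GUARANTEE

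The examples use fair bits unless stated otherwise.

**Fixed scopes can be exponentially larger.** Take the OR of $2^k$ disjoint ANDs of width $2k$. Then $2^{-k-1}\le\pi\le2^{-k}$ and $s\le k$. A fixed scope meeting $t$ of the ANDs explains variance at most $t4^{-k}$. Explaining half the variance thus needs at least $2^k/8$ inputs, although every activation has a trigger of size $2k$.

**The constant must be exponential in $1/\varepsilon$.** Take the AND of $N$ disjoint ORs of width $w$, so $\sigma=Nw/(2^w-1)$. Fixing fewer than $N/2$ inputs leaves surprisal at least $N2^{-w}/2$. For $\varepsilon=1/(5w)$, (6) therefore requires $|J|\ge\sigma2^w/(4w)$.

**Theorem 2 needs monotonicity.** Let $\mathcal A=\{\mathbf 0\}$ and $p=u/n$, with $u$ fixed. Then $s=u$ and $\pi\to e^{-u}$. Fixing $o(n)$ inputs multiplies $\pi$ by at most $1+o(1)$.

**Real activations need absolute differences in (1).** On $\{\pm1\}^n$, let $z=\prod_i(1+\delta x_i)$. Its ANOVA order is at most $n\delta^2$, while $\mathcal T_z(B)\ge n\delta^2/2-\delta B$. Letting $\delta\to0$ with $n\delta^2$ fixed rules out (4) with the ANOVA order in place of $s$.

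## 7 Discussion and Conclusion

Sparsity together with near-minimal interaction order gives local explanations of optimal size. They vary with the example, and they account for most of a feature's surprisal. They need not make firing certain or explain most of its variance.

The constants are far too large for numerical use, and the optimal exponent lies between $1/\varepsilon$ and $1/\varepsilon^2$. Theorem 1 explains typical activations, whereas Theorem 2 supplies one trigger. We have not proved a version for typical activations that is uniform in the bias.

## A THE ENERGY AND TWO LEMMAS

### A.1 A SMOOTHED ABSOLUTE DIFFERENCE

Fix $0<\gamma\le1/2$. For $u,u'\ge0$ define

$$H(u,u')=(\sqrt u-\sqrt{u'})^2,\qquad V(u,u')=\sqrt{(u-u')^2+\gamma^2(u+u')^2}-\gamma(u+u'),$$

and let $W=H+V$. With $t=(u-u')/(u+u')$,

$$H=(u+u')\big(1-\sqrt{1-t^2}\big),\qquad V=(u+u')v(t),\qquad v(t)=\sqrt{t^2+\gamma^2}-\gamma.$$

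Both are nonnegative, symmetric, convex, and homogeneous of degree one. Moreover,

$$W\le2|u-u'|,\qquad v(t)\ge\frac{t^2}{4\gamma}\quad\text{for }|t|\le2\gamma.\tag{8}$$

Since $v''\le1/\gamma$ and $(1-\sqrt{1-t^2})''\ge1$, the function $(2/\gamma)H-W$ is convex.

**Lemma 1 (Reweighting).** *For $g,g'\ge0$,*

$$W(g^2u,g'^2u')\le\frac{d}{dt}\Big|_{t=0}W\big((1+tg^2)u,(1+tg'^2)u'\big)+\frac2\gamma\sqrt{uu'}\,(g-g')^2.$$

*Proof.* Consider the left side minus the derivative, with any function in place of $W$. This gap is linear in the function. It is nonnegative for a convex function that is homogeneous of degree one. For $H$ it equals $\sqrt{uu'}(g-g')^2$. Apply these facts to $(2/\gamma)H-W$. ∎

### A.2 SEQUENTIAL CONDITIONAL LAWS

For $f\ge0$, write $\operatorname{Ent}f=\mathbb Ef\log f-\mathbb Ef\log\mathbb Ef$ and $f_{<i}=\mathbb E[f\mid x_{<i}]$. Let $Q_i(x)$ be the law of coordinate $i$ given $x_{<i}$ under $fP$, with $Q_i=P_i$ where $f_{<i}=0$. Let $d(Q,Q')^2=\sum_a(\sqrt{Q(a)}-\sqrt{Q'(a)})^2$.

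**Lemma 2 (Telescoping).** *Let $x,x'$ have prescribed values at coordinate $j$ and share all other coordinates, which are drawn from $P$. Then*

$$\sum_{i>j}\mathbb E\Big[\sqrt{f_{<i}(x)f_{<i}(x')}\ d\big(Q_i(x),Q_i(x')\big)^2\Big]\le\mathbb E\,H\big(f(x),f(x')\big).$$

*Proof.* Put $A_i=\mathbb E\sqrt{f_{<i}(x)f_{<i}(x')}$. Since $f_{<i+1}=f_{<i}\,dQ_i/dP_i$, averaging over coordinate $i$ shows that the $i$th summand is $2(A_i-A_{i+1})$. The sum is $2A_{j+1}-2\mathbb E\sqrt{f(x)f(x')}$. Finally, $2A_{j+1}\le\mathbb E[f(x)+f(x')]$. ∎

## B PROOF OF THEOREM 1

Set

$$\gamma=\frac{\varepsilon}{160b},\qquad\kappa=\frac1{4b},\qquad\tau=\gamma\sqrt\beta,\qquad\lambda=\frac{\tau^2}{4}e^{-1-b/\gamma^2}.$$

The elementary inequality $r\log r-r+1\le(2+\log_+r)(\sqrt r-1)^2$ gives, for every law $Q$ on alphabet $i$,

$$\mathrm{KL}(Q\|P_i)\le b\,d(Q,P_i)^2.\tag{9}$$

### B.1 AN OPTIMAL MIXTURE

For a pinned law $(J,\rho)$, let $f$ be the density of $\rho_{J^c}$ relative to $P_{J^c}$. Define

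$$\mathcal E_i(f)=\tfrac12\mathbb E\,W\big(f(x),f(x^{(i)})\big),\qquad\mathcal E=\sum_{i\notin J}\mathcal E_i,$$

$$\Psi(J,f)=\mathcal E(f)-\kappa\operatorname{Ent}f+\lambda|J|\,\mathbb Ef.$$

This is homogeneous of degree one in $f$. The pairs $(\rho,\Psi)$ form a compact subset of a finite-dimensional space, so their convex hull is compact. Hence some finite mixture of pinned laws with average $\nu$ minimizes the average of $\Psi$.

Fix a component $(J,\rho)$ of positive weight. Splitting it into pinned laws cannot lower its cost. We will show that

$$\operatorname{Ent}f\le\frac\varepsilon4\,\mathcal E(f).\tag{10}$$

All coordinates below lie outside $J$.

### B.2 SPLITTING ON A COORDINATE

Let $r_i=dQ_i/dP_i$ and $g_i=d(Q_i,P_i)$. For independent $a,a'\sim P_i$, Jensen's inequality and homogeneity give

$$\mathcal E_i\ge\tfrac12\,\mathbb E_\rho\,\mathbb E_{a,a'}W\big(r_i(a),r_i(a')\big).\tag{11}$$

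For any density $r$ on one alphabet,

$$d(rP_i,P_i)^2=2(1-\mathbb E\sqrt r)\le2\big(1-(\mathbb E\sqrt r)^2\big)=\mathbb E\,H\big(r(a),r(a')\big).$$

Thus $\mathbb E_\rho g_i^2\le2\mathcal E_i$. The same argument applies to the unconditional marginal $\rho_i$, so (9) gives $\mathrm{KL}(\rho_i\|P_i)\le2b\mathcal E_i$.

Split $\rho$ by the value of $x_i$ and pin that coordinate. The cost changes by $-\mathcal E_i+\kappa\,\mathrm{KL}(\rho_i\|P_i)+\lambda$, which must be nonnegative. Hence $\mathcal E_i\le2\lambda$, and

$$\mathbb E_\rho g_i^2\le4\lambda.\tag{12}$$

### B.3 SPLITTING BY A WEIGHT

For $g\ge0$ and small $t>0$, split $f=(1-tg^2)f+tg^2f$. Optimality gives, as $t\to0$,

$$\Psi(J,g^2f)\ge\frac d{dt}\Big|_{t=0}\Psi\big(J,(1+tg^2)f\big).$$

For the functional $\operatorname{Ent}$, the value at $g^2f$ minus this derivative is $\operatorname{Ent}_\rho(g^2)$. Lemma 1 bounds the corresponding gap for $\mathcal E$. Therefore

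$$\kappa\operatorname{Ent}_\rho(g^2)\le\frac1\gamma\sum_j\mathbb E\Big[\sqrt{f(x)f(x^{(j)})}\,\big(g(x)-g(x^{(j)})\big)^2\Big].\tag{13}$$

Apply this to $g_i$, which depends only on $x_{<i}$. Only $j<i$ contribute. Cauchy–Schwarz over $x_{\ge i}$ replaces $f$ by $f_{<i}$. The triangle inequality bounds the difference of $g_i$ by $d(Q_i(x),Q_i(x^{(j)}))$. Summing over $i$ and using Lemma 2,

$$\sum_i\operatorname{Ent}_\rho(g_i^2)\le\frac{2\mathcal E}{\kappa\gamma}=\frac{8b}{\gamma}\mathcal E.\tag{14}$$

### B.4 BOUNDING THE ENTROPY

Put $m=\mathbb E_\rho g_i^2$, and ignore indices with $m=0$. The function $y\log(y/m)-y+m$ is nonnegative. By (12), it is at least $by/\gamma^2$ when $y>\tau^2$. So (14) implies

$$\sum_i\mathbb E_\rho[g_i^2;\,g_i>\tau]\le8\gamma\mathcal E.$$

If $g_i\le\tau$, then $|\sqrt{r_i}-1|\le\gamma$ at every symbol. The number $t=(r_i-1)/(r_i+1)$ then satisfies $\frac12|\sqrt{r_i}-1|\le|t|\le2\gamma$. By Jensen's inequality and (8),

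$$\mathbb E_{a,a'}V\big(r_i(a),r_i(a')\big)\ge\mathbb E_aV\big(r_i(a),1\big)\ge\frac{g_i^2}{16\gamma}.$$

Now (11) gives $\sum_i\mathbb E_\rho[g_i^2;\,g_i\le\tau]\le32\gamma\mathcal E$. The chain rule and (9) yield

$$\operatorname{Ent}f\le b\sum_i\mathbb E_\rho g_i^2\le40b\gamma\mathcal E,$$

which is (10).

Every component therefore has $\Psi\ge\mathcal E/2+\lambda|J|$. By (8), the mixture consisting only of $(\varnothing,\nu)$ costs at most $2s(z)$. So the optimal mixture has mean energy at most $4s(z)$ and $\mathbb E|J|\le2s(z)/\lambda$. Together with (10), this proves (3).

Finally, the Gibbs variational inequality gives $\mathbb E_\rho\log z\le\operatorname{Ent}f+\log\bar z_J$ on each component. Averaging proves (4). ∎

## C PROOF OF THEOREM 2

We may assume all $p_i\le1/2$. Otherwise, represent $x_i$ as the OR of several independent bits of smaller bias. At most one of these bits can be pivotal, so $\sigma$ does not increase. Setting any of them to one sets $x_i$ to one.

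Set

$$\gamma=\frac\varepsilon{32000},\qquad\kappa=\frac1{20},\qquad N=1+\gamma^{-2},\qquad\lambda=\frac{\gamma e^{-N}}{3520}.$$

### C.1 THE MINIMIZER AND ITS GRADIENT

Let $\mathcal A_J$ be the section of $\mathcal A$ at $x_J=\mathbf 1$. For $f\ge0$ on the remaining coordinates, define

$$\mathcal E(f)=\sum_jp_j\,\mathbb E\,W\big(f(x^{j\to1}),f(x^{j\to0})\big),\qquad M(f)=\max_Re^{-4|R|}\,\mathbb E[f\mid x_R=\mathbf 1].$$

Over all $J$ and all probability densities $f$ supported on $\mathcal A_J$, minimize

$$\Psi(J,f)=\mathcal E(f)-\kappa\operatorname{Ent}f+\kappa\log M(f)+\lambda|J|.$$

A minimizer $(J,f)$ exists by compactness. Write $\rho=fP$ and $B_R=\mathbb E[f\mid x_R=\mathbf 1]$. The density $\mathbf 1_{\mathcal A}/\pi$ has entropy $\log(1/\pi)$ and $M\le1/\pi$. Comparing with it gives

$$\Psi(J,f)\le2\sigma.\tag{15}$$

The density $f$ is positive on all of $\mathcal A_J$. If not, since $\mathcal A_J$ is connected, it contains a zero of $f$ adjacent to a positive value. Add mass $t$ there and renormalize. One $H$ term decreases by order $\sqrt t$, while all other terms increase by at most $O(t\log(1/t))$. This contradicts minimality.

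Let $\omega(r)=\partial_1W(1,r)$. By convexity and homogeneity, $\omega$ is nonincreasing. Also $\omega(r)=1-\sqrt r+\partial_1V(1,r)$, where the last term has the sign of $1-r$ and is at least $-2$. Consequently,

$$\omega(r)\ge\tfrac{1-r}2\ \ (r\le1),\qquad\omega(r)\le-\tfrac12\log r\ \ (r\ge1),\qquad\omega(r)\ge1-3\sqrt r\ \ (r\ge0).\tag{16}$$

For $x\in\mathcal A_J$, put $r_j(x)=f(x\oplus e_j)/f(x)$. The gradient of $\mathcal E$ in $L^2(P)$ is

$$G(x)=\sum_j\frac{p_j}{P_j(x_j)}\,\omega\big(r_j(x)\big).$$

Let $\Theta=G-\kappa\log f$. Euler's identity gives $m:=\mathbb E_\rho\Theta=\mathcal E(f)-\kappa\operatorname{Ent}f$. Applied to the restricted density $f_R=f(\mathbf 1_R,\cdot)/B_R$, it gives

$$\mathcal E(f_R)-\kappa\operatorname{Ent}f_R=\mathbb E_\rho\Big[\Theta-\sum_{i\in R}\omega(r_i)\ \Big|\ x_R=\mathbf 1\Big]+\kappa\log B_R.\tag{17}$$

For $i\in R$, the ratio $B_{R\setminus i}/B_R$ is a convex combination of $1$ and $\mathbb E_\rho[r_i\mid x_R=\mathbf 1]$. Hence, for $c\ge0$,

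$$B_{R\setminus i}\le e^{-c}B_R\quad\Longrightarrow\quad\mathbb E_\rho[r_i\mid x_R=\mathbf 1]\le e^{-c}.\tag{18}$$

### C.2 THE PENALTY VANISHES

Call $R$ *active* if it attains $M(f)$. The first-order condition for minimizing a maximum of finitely many smooth functions gives probability weights $w_R$ on the active sets such that

$$\Theta+\kappa Y\ \text{ is constant on }\mathcal A_J,\qquad Y=\sum_Rw_R\frac{\mathbf 1[x_R=\mathbf 1]}{\rho(x_R=\mathbf 1)}.$$

Since $\mathbb E_\rho Y=1$,

$$\sum_Rw_R\big(\mathbb E_\rho[\Theta\mid x_R=\mathbf 1]-m\big)=-\kappa\operatorname{Var}_\rho Y\le0.$$

Suppose a nonempty active set exists. Then some nonempty active $R$ has $\mathbb E_\rho[\Theta\mid x_R=\mathbf 1]\le m$. This follows from the last display if $w_\varnothing<1$, and from constancy of $\Theta$ if $w_\varnothing=1$.

Because $R$ is active, we have $M(f_R)=1$, $\log B_R=4|R|+\log M(f)$, and $B_{R\setminus i}\le e^{-4}B_R$. By (16), (18), and Jensen's inequality, each $\omega(r_i)$ in (17) has conditional mean at least $1-3e^{-2}>1/2$. Thus

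$$\Psi(J\cup R,f_R)-\Psi(J,f)\le\big(-\tfrac12+4\kappa+\lambda\big)|R|<0,$$

a contradiction. So only the empty set is active, and

$$M(f)=1,\qquad G=m+\kappa\log f\ \text{ on }\mathcal A_J,\qquad\Psi(J,f)=m+\lambda|J|.\tag{19}$$

### C.3 MONOTONICITY AND SMALL BOOSTS

Fix $i$, and write $x^0,x^1$ for the two versions of a point in coordinate $i$. Choose $x^0\in\mathcal A_J$ maximizing $r=f(x^0)/f(x^1)$, if any such point exists, and suppose $r>1$.

For $j\ne i$, maximality gives $r_j(x^0)\le r_j(x^1)$. So the $j$th term of $G$ at $x^0$ is at least the one at $x^1$. By (16), the $i$th term is nonnegative at $x^0$ and at most $-\frac12\log r$ at $x^1$. Then (19) gives $\kappa\log r\ge\frac12\log r$, which is impossible. Hence $f$ is increasing.

If no coordinates remain, (20) and (25) below are trivial. Otherwise let $c=\max_{R\ne\varnothing}|R|^{-1}\log B_R$, which lies in $[0,4]$, and let $R$ attain it. Then $M(f_R)=1$ and $B_{R\setminus i}\le e^{-c}B_R$. All $r_i(x)$ with $x_i=1$ are now at most one. Minimality and (16)–(19) give

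$$\frac c{10}\le\frac{1-e^{-c}}2\le\kappa c+\lambda.$$

Therefore $c\le20\lambda$, and

$$1\le B_R\le e^{20\lambda|R|}\quad\text{for every }R.\tag{20}$$

### C.4 TESTING THE MINIMIZER

For a coordinate $i$, write $f^1=f(x^{i\to1})$ and $f^0=f(x^{i\to0})$. Let

$$\theta_i=\log(f^1_{<i}/f_{<i})\ge0,$$

with $\theta_i=0$ where $f_{<i}=0$. Thus $Q_i(1)=p_ie^{\theta_i}$. For integers $\ell\ge0$, define

$$g=g_{i\ell}=\min\{(\theta_i-\gamma-\ell)_+,1\},\qquad k=g^2f^1.$$

We first bound $M(k)$. Let $R$ avoid $i$, and let $R'$ be its part before $i$. Where $g>0$, we have $f^1_{<i}\le(2/\gamma)(f^1_{<i}-f_{<i})$. So

$$\mathbb E[k\mid x_{R'}=\mathbf 1]\le\tfrac2\gamma\,(B_{R'\cup i}-B_{R'}).$$

Setting the rest of $R$ to one leaves $g\le1$ unchanged and increases $f^1$ pointwise. It therefore adds at most $B_{R\cup i}-B_{R'\cup i}$. By (20),

$$M(k)\le\max_{t\ge0}\ e^{-4t}\,\tfrac2\gamma\big(e^{20\lambda(t+1)}-1\big)\le\frac{110\lambda}\gamma=\frac{e^{-N}}{32}.\tag{21}$$

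Next define

$$\mathcal D_{i\ell}=\sum_{j<i}p_j\,\mathbb E\Big[\sqrt{f^1(x^{j\to1})f^1(x^{j\to0})}\,\big(g(x^{j\to1})-g(x^{j\to0})\big)^2\Big].$$

The gradient of the energy at $f^1$ is $G-\omega(r_i)$, evaluated at $x_i=1$. By (16) and (19), it is at most $m+\kappa\log f^1$. Lemma 1 gives

$$\mathcal E(k)\le\mathbb E\big[k(m+\kappa\log f^1)\big]+\tfrac2\gamma\mathcal D_{i\ell}.$$

If $Z=\mathbb Ek>0$, then $(J\cup i,k/Z)$ is a competitor, so

$$Z(m+\lambda|J|)\le\mathcal E(k)-\kappa\,\mathbb E\Big[k\log\frac{k}{M(k)}\Big]+\lambda(|J|+1)Z.$$

Combining the last two displays and using $\lambda\le\kappa$,

$$\mathbb E\Big[f^1g^2\log\frac{g^2}{M(k)}\Big]\le\frac{40}\gamma\mathcal D_{i\ell}+Z.$$

For $y,M>0$ we have $y\log(y/M)\ge Ny-Me^N$. With (21), this yields

$$\gamma^{-2}\,\mathbb E[f^1g_{i\ell}^2]\le\frac{40}\gamma\mathcal D_{i\ell}+\frac1{32}\,\mathbb E[f^1;\,g_{i\ell}>0].\tag{22}$$

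This also holds when $Z=0$.

It remains to sum the terms $\mathcal D_{i\ell}$. Let unprimed and primed quantities refer to $x_j=1$ and $x_j=0$, and put $a=p_ie^{\theta_i}$. Then

$$\sum_\ell(g_{i\ell}-g'_{i\ell})^2\le(\theta_i-\theta_i')^2,\qquad\sqrt{aa'}\,(\theta_i-\theta_i')^2\le4(\sqrt a-\sqrt{a'})^2\le4\,d(Q_i,Q_i')^2.$$

Cauchy–Schwarz over $x_{>i}$ bounds the average of $p_i\sqrt{f^1(f^1)'}$ by $\sqrt{f_{<i}f'_{<i}}\sqrt{aa'}$. Lemma 2 therefore gives

$$\sum_{i,\ell}p_i\mathcal D_{i\ell}\le4\,\mathcal E(f).\tag{23}$$

### C.5 BOUNDING THE ENTROPY

Let $\psi(\theta)=\min\{\theta^2,\theta\}$, and put

$$S=\sum_ip_i\,\mathbb E[f^1\psi(\theta_i)]=S_{\le}+S_{>},$$

where the two parts correspond to $\theta_i\le2\gamma$ and $\theta_i>2\gamma$.

We always have $\mathrm{KL}(Q_i\|P_i)\le a\theta_i$. When $\theta_i\le1$, the $\chi^2$ bound and $p_i\le1/2$ give $\mathrm{KL}(Q_i\|P_i)\le8a\sinh^2(\theta_i/2)\le3a\theta_i^2$. By the chain rule,

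$$\operatorname{Ent}f\le3S.\tag{24}$$

For the small part, note that $f^0_{<i}\le f_{<i}=e^{-\theta_i}f^1_{<i}$. When $\theta_i\le2\gamma$, (8) gives

$$V(f^1_{<i},f^0_{<i})\ge f^1_{<i}\,v\big(\tanh(\theta_i/2)\big)\ge\frac{f^1_{<i}\,\theta_i^2}{36\gamma}.$$

Jensen's inequality then yields $S_\le\le36\gamma\,\mathcal E(f)$.

For the large part, $\sum_\ell g_{i\ell}^2\ge\psi(\theta_i)/8$ when $\theta_i>2\gamma$. The number of $\ell$ with $g_{i\ell}>0$ is always at most $2\psi(\theta_i)/\gamma^2$. Multiply (22) by $p_i$, sum over $i$ and $\ell$, and use (23). The result is

$$S_>\le1280\gamma\,\mathcal E(f)+\tfrac12S.$$

Hence $S\le2632\gamma\,\mathcal E(f)$, and (24) gives

$$\operatorname{Ent}f\le8000\gamma\,\mathcal E(f)=\frac\varepsilon4\,\mathcal E(f).\tag{25}$$

By (15), (19), and (25), we have $\mathcal E(f)/2+\lambda|J|\le2\sigma$. Thus $|J|\le2\sigma/\lambda\le e^{C/\varepsilon^2}\sigma$ and $\operatorname{Ent}f\le\varepsilon\sigma$. Since $f$ is a probability density supported on $\mathcal A_J$, Jensen's inequality gives

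$$P(\mathcal A\mid x_J=\mathbf 1)\ge e^{-\operatorname{Ent}f}\ge e^{-\varepsilon\sigma}.\qquad∎$$
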